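# A Sharp Lower Bound for Testing Many Independent Instruments from Conditional Covariances in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $p$ mutually independent covariates are candidate instrumental variables (IVs) for $k$ treatments in a Gaussian linear structural equation model. For $k=1$, Kuroki and Cai (2005) showed that valid IVs impose tetrad-type equations on the conditional covariance matrix of the candidates and the response given the treatment. We determine how much power any test can draw from the sample version of this matrix, when $k$ is fixed and the degrees of freedom $n$ are $o(p)$. Averaged over rotations of the candidates, the best power at level $\alpha$ is
$$\Phi\Big(\frac{D\,n^{k+1}}{\sqrt2\,p^{k+1/2}}-z_\alpha\Big)+o(1),$$
where $D$ is an explicit measure of the violation. An explicit test attains this bound. Thus a fixed $D>0$ becomes detectable at a sample size of order $p^{3/4}$ for one treatment, and $p^{1-1/(2k+2)}$ for $k$ treatments. In contrast, $n\gg\sqrt p$ suffices when the sample covariances with the treatments are also used.

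## 1 INTRODUCTION

The IV method estimates total effects under unobserved confounding, so it is important to know how well data can check its assumptions. Pearl (1995) gave a testable inequality for discrete treatments. Kuroki and Cai (2005) gave testable equations for several mutually independent IVs $Z$. Conditioning on the treatment $X$ makes the IVs correlated, and the conditional covariance matrix of $Z$ and the response $Y$ takes the form $\Omega-\lambda\lambda'$ with $\Omega$ diagonal. Their Theorem 2 characterizes this form by signs and vanishing tetrad differences. Because it involves only the conditional covariance matrix, the criterion can be used even on a sample drawn at a single value of the treatment.

Later work has used tetrad constraints to search for IVs (Silva and Shimizu, 2017) and has tested many tetrads simultaneously (Sturma et al., 2024). Kang et al. (2020) used collider bias among independent IVs to test for a null effect. The test of Sargan (1958), which needs the joint sample of $(Z,X,Y)$, has been adapted to many IVs (e.g. Anatolyev and Gospodinov, 2011). For detecting a dense regression signal, the known lower bound on the sample size is of order $\sqrt p$ (Verzelen and Villers, 2010). To our knowledge, the sample size needed by the conditional covariance criterion has not been determined.

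We determine it, including the constant, for Gaussian models with a fixed number $k$ of treatments and $n=o(p)$. Theorem 2 bounds the rotation-averaged power of every test based on the sample conditional covariance matrix. No choice of tetrads, weights or likelihood statistic escapes this bound. Theorem 3 gives a test which attains it. Theorem 4 shows that the variances of the candidates need not be known, provided that no single candidate is too strong. The lower bound comes from constructing, for each invalid model, a valid model (or a limit of valid models) which shares $2k$ of its spectral moments.

Several ingredients are borrowed. Kong and Valiant (2018) estimated such moments with errors of order $p^{(i-1)/2}/n^{i/2}$, and the order of our upper bound corresponds to $i=2k+2$. Their lower bounds, like those of Verzelen and Gassiat (2018) for unknown covariance, concern the explained variance over general covariance matrices. They do not treat the finite-rank IV model or give a power envelope. Averaging over rotations follows Onatski et al. (2013). The bidiagonal reduction is due to Golub and Kahan (1965), and its entries are exactly independent for identity covariance (Silverstein, 1985; Dumitriu and Edelman, 2002). Abi Younes et al. (2025) used its first entries in a continued fraction to count spikes when $n\asymp p$.

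The new technical step is Theorem 1. It approximates the joint law of *all* the entries by a product law, with Kullback–Leibler error $O(n/p)$. This lets us compare two models which are both far from pure noise.

Section 2 defines the model and the measure of violation. Section 3 studies the bidiagonal reduction, and Section 4 applies it to IV tests. Section 5 works through an example, and Section 6 lists the remaining questions.

## 2 PRELIMINARIES

### 2.1 LINEAR STRUCTURAL EQUATION MODEL

Let $Z\sim N(0,I_p)$, and let the treatments $X\in\mathbb R^k$ and the response $Y$ satisfy
$$X=\Pi'Z+e_x,\qquad Y=\tau'X+\delta'Z+e_y. \tag{1}$$
Here $(e_x,e_y)$ is a nonsingular normal vector independent of $Z$. The null hypothesis, that the candidates are valid, is $\delta=0$. Intercepts and observed covariates $W$ may enter linearly, in which case every statement is conditional on $W$. The variances of the candidates are treated as known until Section 4.3, which only strengthens the lower bound.

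Write the conditional covariance matrix of $(Y,Z)$ given $X$ as
$$\Sigma=\begin{pmatrix}s&\sqrt s\,c'\\ \sqrt s\,c&I-B\end{pmatrix},\qquad M=B+cc',\qquad A=I-M. \tag{2}$$
Any positive definite matrix can be written in this way, with $A$ the Schur complement of $s$. We identify it with the triple $(s,c,M)$. Let $\mathcal M$ be the set of matrices $\Sigma$ generated by (1), and let $\mathcal M_0$ be the set generated with $\delta=0$. Direct calculation gives
$$B=\Pi\Sigma_{xx}^{-1}\Pi',\qquad \sqrt s\,c=(I-B)\delta-\Pi\Sigma_{xx}^{-1}\operatorname{cov}(e_x,e_y). \tag{3}$$
Hence, on $\mathcal M$, we have $0\preceq M\prec I$, $\operatorname{rank}M\le k+1$ and $|c|\le1$.

**LEMMA 1**
A positive definite $\Sigma$ belongs to $\mathcal M_0$ if and only if $B\succeq0$, $\operatorname{rank}B\le k$ and $c\in\operatorname{range}B$. □

**PROOF OF LEMMA 1**
Necessity follows from (3). Conversely, write $B=\Pi\Pi'$ and $\sqrt s\,c=\Pi\ell$. Take
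$$\operatorname{var}(e_x)=I-\Pi'\Pi,\qquad \operatorname{cov}(e_x,e_y)=-\ell,\qquad \operatorname{var}(e_y)=s+|\ell|^2.$$
This covariance matrix is positive definite, since $I-\Pi'\Pi\succ0$ and its Schur complement is $s\{1-c'(I-B)^{-1}c\}>0$. With $\delta=0$, it gives $\Sigma_{xx}=I$ and generates $\Sigma$. Q.E.D.

For $k=1$, this is the structure $\Omega-\lambda\lambda'$ of Kuroki and Cai (2005, equation (8)).

### 2.2 DEGREE OF VIOLATION

**DEFINITION 1 (DEGREE OF VIOLATION)**
Let $\mathcal P$ be the set of monic polynomials of degree $k$ with all roots in $[0,1]$. The degree of violation of $\Sigma$ is
$$D=\min_{q\in\mathcal P}|q(M)c|^2.\qquad\square$$

For $\Sigma\in\mathcal M$, we have $D\le1$ and the following facts.

1) Moving a complex root to the nearest point of $[0,1]$ does not increase $|q|$ on $[0,1]$. Thus the minimum may be taken over all monic polynomials of degree $k$. In other words, $D$ is the squared distance of $M^kc$ from $K=\operatorname{span}(c,Mc,\dots,M^{k-1}c)$.

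2) By induction, $M^jc-B^jc\in\operatorname{span}(c,\dots,B^{j-1}c)$. Hence $M$ may be replaced by $B$, and $D=0$ on $\mathcal M_0$ by Lemma 1.

3) Suppose that $\Pi$ has rank $k$. The nonzero eigenvalues $\rho_1,\dots,\rho_k$ of $B$ are the squared canonical correlations of $Z$ and $X$. Let $c_1,\dots,c_k$ be the components of $c$ along the corresponding eigenvectors, and put $\rho_0=0$. By (3), the remaining component has length $c_0=\operatorname{dist}(\delta,\operatorname{range}\Pi)/\sqrt s$. If the $\rho_j$ are distinct and the $c_j$ are nonzero, Lagrange interpolation and the Cauchy–Schwarz inequality give
$$\frac1D=\sum_{j=0}^k\frac{1}{c_j^2\prod_{i\ne j}(\rho_j-\rho_i)^2}. \tag{4}$$
Otherwise $D=0$.

### 2.3 TESTS

Let $T$ be the matrix of residual sums of squares and products from the regression of $(Y,Z)$ on $X$, and let $n$ be its degrees of freedom. Then $T=(y,\mathbf Z)'(y,\mathbf Z)$, where the matrix $(y,\mathbf Z)$ has $n$ independent $N(0,\Sigma)$ rows. The matrix $T$ is sufficient for these rows.

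For an orthogonal matrix $Q$, put $\Sigma^Q=(s,Qc,QMQ')$. This replaces $(\Pi,\delta)$ by $(Q\Pi,Q\delta)$, and it preserves $\mathcal M$, $\mathcal M_0$ and $D$.

**DEFINITION 2 (CONDITIONAL COVARIANCE TEST)**
A conditional covariance test is a possibly randomized test $\varphi(T)$. It has level $\alpha$ if $E_\Sigma\varphi\le\alpha$ on $\mathcal M_0$. Its average power at $\Sigma$ is $\int E_{\Sigma^Q}\varphi\,dQ$, where $dQ$ is the Haar probability measure. □

A bound on the average power also bounds the smallest power over rotations. Throughout, $0<\alpha<1$, $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and
$$\gamma=\frac np,\quad n_t=n-t,\quad p_t=p-t,\quad \gamma_t=\frac{n_t}{p_t},\quad \varepsilon=\sqrt{\frac2p}\,\gamma^{-(k+1)}.$$
The letter $C$ denotes constants depending only on $k$, and in Theorem 2 also on $\alpha$.

## 3 BIDIAGONAL REDUCTION

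In this section, $\gamma$ is smaller than a suitable constant depending only on $k$.

### 3.1 THE REDUCTION

Step $t=0,\dots,n-1$ starts from an $n_t\times(1+p_t)$ matrix $(y,\mathbf Z)$. Rotate the rows so that $y$ becomes $(|y|,0,\dots,0)'$, and let $w'$ be the resulting first row of $\mathbf Z$. Record
$$a_t=|y|^2/n_t,\qquad b_t=|w|^2/p_t.$$
Next, rotate the columns of $\mathbf Z$ so that $w'$ becomes $(|w|,0,\dots,0)$. The two rotations are chosen as functions of $y$ and $w$, respectively. Deleting the first row and the column $y$ gives the matrix for step $t+1$.

The recorded numbers are unchanged by rotations of the rows, or of the columns of $\mathbf Z$, so they are functions of $T$. Moreover, the steps together rotate the data into a bidiagonal matrix determined by these numbers. Therefore every rotation-invariant function of $T$ is a function of $(a_t,b_t)_{t<n}$. Let $P_\Sigma$ be the law of this sequence.

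Given the earlier steps, the rows at step $t$ are independent $N(0,\Sigma_t)$ vectors for a random $\Sigma_t=(s_t,c_t,M_t)$, with $\Sigma_0=\Sigma$. Indeed, regression on $y$ shows that
$$|y|^2=s_t\xi,\qquad w=\sqrt\xi\,c_t+A_t^{1/2}g, \tag{5}$$
where $\xi\sim\chi^2_{n_t}$ and $g\sim N(0,I_{p_t})$ are independent. The other rows of $\mathbf Z$ are $N(0,A_t)$, independently of each other and of $(y,w)$. Thus $\Sigma_{t+1}$ is $A_t$ written in an orthonormal basis whose first vector is $w/|w|$.

**DEFINITION 3 (REGULAR MATRIX)**
A positive definite $\Sigma$ is regular if $A\preceq2I$ and $|c|^2\le2$. Its size is $R(\Sigma)=1+|\operatorname{tr}M|+\operatorname{tr}M^2$. □

Every $\Sigma\in\mathcal M$ is regular. If $\Sigma_t$ is regular, then $\Sigma_{t+1}\preceq2I$, so $\Sigma_{t+1}$ is regular and $s_{t+1}\le2$.

Partition $M_t$ in the new basis. Then $c_{t+1}=-M_{21}/\sqrt{s_{t+1}}$ and $M_{t+1}=M_{22}+c_{t+1}c_{t+1}'$. This has two consequences.

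1) The size increases by at most an absolute constant in each step.

2) If $M_t\succeq0$, then $M_{21}\in\operatorname{range}M_{22}$, so $M_{t+1}\succeq0$ and the rank does not increase. For $\Sigma\in\mathcal M$, we therefore have $\operatorname{rank}M_t\le k+1$ and $R(\Sigma_t)\le2k+3$ for all $t$.

### 3.2 GENERATING FUNCTIONS

For a power series $f=\sum f_jz^j$, put $\|f\|=\sum|f_j|2^{-j}$ and $Sf=(f-f(0))/z$. The series of finite norm form a Banach algebra, on which $S$ is bounded. For a regular $\Sigma$, define
$$U=\sum_{j\ge0}u_jz^j,\qquad u_j=c'M^jc.$$
Then $\|U\|\le4$. By the Schur complement and Sherman–Morrison formulas, the first diagonal entry of the formal series $\{I-z(I-\Sigma)\}^{-1}$ is
$$\Gamma(s,U)=\Big(1-z+\frac{zs}{1+zU}\Big)^{-1}. \tag{6}$$

Let $U_t$ be the series of $\Sigma_t$, and put $H_t=p_t^{-1}\sum_j(w'M_t^jw)z^j$ and $\chi_t=|g|^2/p_t$. Since $I-\Sigma_{t+1}$ is $M_t$ in the new basis, (5) and (6) give
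$$b_t\,\Gamma(s_{t+1},U_{t+1})=H_t=\chi_t+\gamma_tU_t+V_t. \tag{7}$$
Here, suppressing the index $t$ on $c$, $M$ and $A$, the $j$th coefficient of $p_tV_t$ is
$$(\xi-n_t)\,c'M^jc+2\sqrt\xi\,c'M^jA^{1/2}g+g'N_jg,$$
where $N_0=-M$ and $N_j=M^jA$ for $j\ge1$. The eigenvalues of $M$ lie in $[-1,1]$, and $E(g'N_jg)^2=(\operatorname{tr}N_j)^2+2\operatorname{tr}N_j^2$. Minkowski's inequality therefore yields
$$E\big(\|V_t\|^2\mid\text{earlier steps}\big)\le C\{n|c_t|^2+R(\Sigma_t)^2\}/p^2. \tag{8}$$

To invert (6), put $F=1-H(0)/H$ and define
$$\theta(H)=1-F_1,\qquad \Theta(H)=\frac{S^2F}{1-SF}.$$
If $H$ is a positive multiple of $\Gamma(s,U)$, then $1-SF=s/(1+zU)$ and $S^2F=sU/(1+zU)$. Hence $s_{t+1}=\theta(H_t)$ and $U_{t+1}=\Theta(H_t)$. These maps have the following properties.

(i) They are unchanged when $H$ is multiplied by a nonzero constant.

(ii) They are analytic near $H=1$ in the Banach algebra, with $\theta(1)=1$ and $\Theta(1)=0$. The derivative of $\Theta$ at $1$ is $S^2$. We fix a ball $\|H-1\|\le\kappa$ on which their first two derivatives are bounded.

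(iii) The value $\theta(H)$ depends only on the coefficients of $H$ of order at most $1$. The $j$th coefficient of $\Theta(H)$ depends only on those of order at most $j+2$.

Removing the noise from (7) defines a deterministic sequence, which starts from $(\bar s_0,\bar U_0)=(s,U)$:
$$\bar s_{t+1}=\theta(1+\gamma_t\bar U_t),\qquad \bar U_{t+1}=\Theta(1+\gamma_t\bar U_t). \tag{9}$$
By (ii) and induction,
$$|\bar s_t-1|+\|\bar U_t\|\le C\gamma2^{-t}\qquad(t\ge1). \tag{10}$$

**LEMMA 2**
Let $\Sigma$ be regular, and let $R$ be a constant with $R(\Sigma_t)\le R$ for all $t\le t_0$. Put $r_t=|s_t-\bar s_t|+\|U_t-\bar U_t\|$. Then, for $t\le t_0$,
$$Er_t^2+E\|V_t\|^2\le C(n2^{-t}+R^2)/p^2.\qquad\square$$

**PROOF OF LEMMA 2**
Put $f=(\gamma_tU_t+V_t)/\chi_t$ and $\bar f=\gamma_t\bar U_t$, so that $\|\bar f\|\le\kappa/2$. We have $r_{t+1}\le C\|f-\bar f\|$. If $\|f\|\le\kappa$, this follows from (i) and (ii). Otherwise it holds because $r_{t+1}\le C$ and $\|f-\bar f\|\ge\kappa/2$.

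Since $\Pr(\chi_t<1/2)\le C/p^2$ and $E(\chi_t-1)^2\le C/p$, it follows that
$$Er_{t+1}^2\le C\big\{\gamma^2Er_t^2+E\|V_t\|^2+\gamma^2\|\bar U_t\|^2/p+p^{-2}\big\}.$$
In (8), use $|c_t|^2=U_t(0)\le\|\bar U_t\|+r_t$ and $nr_t/p^2\le\gamma^2r_t^2+p^{-2}$. Together with (10), this gives
$$Er_{t+1}^2+E\|V_t\|^2\le C\gamma^2Er_t^2+C(n2^{-t}+R^2)/p^2.$$
As $r_0=0$ and $C\gamma^2\le1/4$, induction completes the proof. Q.E.D.

### 3.3 APPROXIMATION BY INDEPENDENT VARIABLES

Let $\bar P_\Sigma$ be the law under which all the $a_t$ and $b_t$ are independent, with
$$a_t\sim\bar s_t\,\chi^2_{n_t}/n_t,\qquad b_t\sim N\big(1+\gamma_t\bar U_t(0),\ 2/p_t\big).$$

**THEOREM 1**
For every $\Sigma\in\mathcal M$, we have $\mathrm{KL}(P_\Sigma\,\|\,\bar P_\Sigma)\le C\gamma$. □

**PROOF OF THEOREM 1**
We apply the chain rule in the order $a_0,b_0,a_1,\dots$. By convexity, conditioning on additional variables can only increase each expected term.

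At step $t$, choose a subspace of dimension $k+2$ which contains $c_t$ and the range of $M_t$. Let $g_1$ and $w_1$ be the components of $g$ and $w$ in it, and put $g_2=g-g_1$. Then $w=w_1+g_2$ and $A_tg_2=g_2$. Given the earlier steps, $\xi$ and $g_1$, the variable $|g_2|^2$ has the law $\chi^2_m$, where $m=p_t-k-2$.

First, consider $b_t$. Under this conditioning, $p_tb_t$ is a translate of $\chi^2_m$. By (7), its mean differs from the mean under $\bar P_\Sigma$ by
$$\zeta=|g_1|^2-(k+2)+n_t\{U_t(0)-\bar U_t(0)\}+p_tV_t(0),$$
where we use that $V_t$ does not involve $g_2$. Lemma 2 gives $E\zeta^2\le C(n2^{-t}+1)$. By Stirling's formula, the differential entropy of $\chi^2_m$ is $\frac12\log(4\pi em)+O(1/m)$. The expected divergence is therefore at most
$$\frac12\log\frac{p_t}{m}-\frac12+\frac{2m+E\zeta^2}{4p_t}+\frac Cm\ \le\ \frac{C(n2^{-t}+1)}p.$$
The sum over $t<n$ is at most $C\gamma$.

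Next, consider $a_t$. The term for $t=0$ vanishes. For $t\ge1$, put $x=s_t/\bar s_t$. The conditional divergence is
$$\frac{n_t}2(x-1-\log x)\le\frac{n(x-1)^2}{2x}\le Cn\big(r_t^2+s_t^{-1}\mathbf 1\{s_t<1/2\}\big).$$
By Lemma 2, the terms $nEr_t^2$ sum to at most $C\gamma^2$.

For the remaining terms, note that
$$s_{t+1}=\frac{w'A_tw}{|w|^2}\ge\frac{|g_2|^2}{|g_2|^2+|w_1|^2},\qquad |w_1|^2\le4(\xi+|g_1|^2).$$
The variable $\xi+|g_1|^2$ is chi-squared with at most $(k+3)\gamma p$ degrees of freedom. It is independent of $|g_2|^2$, and $m\ge p/2$. Hence $Es_{t+1}^{-2}\le C$, and chi-squared tail bounds give $\Pr(s_{t+1}<1/2)\le Ce^{-p/C}$. By the Cauchy–Schwarz inequality, these terms sum to at most $Cn^2e^{-p/C}\le C\gamma$. Q.E.D.

## 4 INSTRUMENTAL VARIABLE (IV) TESTS

### 4.1 LOWER BOUND

Given $\Sigma=(s,c,M)\in\mathcal M$, let $J$ be the orthogonal projection onto the space $K$ of Section 2.2, and put
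$$\Sigma^*=(s,c,M^*),\qquad M^*=JMJ.$$
This is the matrix form of Gauss quadrature (Golub and Meurant, 2010). The next lemma shows that it corresponds to valid IVs, and records its moments.

**LEMMA 3**
The matrix $\Sigma^*$ is positive definite and is a limit of elements of $\mathcal M_0$. Its series $U^*$ satisfies
$$u_j=u_j^*\quad(j<2k),\qquad u_{2k}-u_{2k}^*=D,\qquad \|U-U^*\|\le2D.\qquad\square$$

**PROOF OF LEMMA 3**
We have $M^*\prec I$ and $B^*=JBJ$. For small $\eta>0$, the matrix $B^*+\eta J$ is positive semidefinite with range $K$, which contains $c$ and has dimension at most $k$. Lemma 1 gives the first assertion.

Next, $M^{*j}c=M^jc$ for $j<k$, and $M^{*k}c=JM^kc$. Taking inner products gives the assertions for $j\le2k$.

Let $q\in\mathcal P$ attain $D$. Then $q(M)c\perp K$, so $q(M^*)c=Jq(M)c=0$. For $j\ge2k$, divide $x^j$ by $q(x)^2$. The remainder has degree less than $2k$. The quotient $\psi(x)$ is the complete symmetric polynomial of degree $j-2k$ in $x$ and the $2k$ roots of $q^2$, so $0\le\psi\le\binom j{2k}$ on $[0,1]$. Hence
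$$0\le u_j-u_j^*=c'q(M)\psi(M)q(M)c\le\binom j{2k}D.$$
Finally, $\sum_j\binom j{2k}2^{-j}=2$. Q.E.D.

**THEOREM 2**
Let $1\le n\le p/2$. For every conditional covariance test $\varphi$ of level $\alpha$ and every $\Sigma\in\mathcal M$,
$$\int E_{\Sigma^Q}\varphi\,dQ\ \le\ \Phi\Big(\frac{D\,n^{k+1}}{\sqrt2\,p^{k+1/2}}-z_\alpha\Big)+C\sqrt{\frac np\log\frac pn}. \tag{11}$$
□

**PROOF OF THEOREM 2**
By enlarging $C$, we may assume that $\gamma$ is small. Put $h=D/\varepsilon$, and let $\tilde\varphi$ be the average of $\varphi$ over rotations. This test is a function of $(a_t,b_t)_{t<n}$, and $E_\Sigma\tilde\varphi$ is the left side of (11). By Lemma 3 and the continuity of normal laws in total variation, $E_{\Sigma^*}\tilde\varphi\le\alpha$. By Theorem 1 and Pinsker's inequality, replacing $P_\Sigma$ and $P_{\Sigma^*}$ by $\bar P_\Sigma$ and $\bar P_{\Sigma^*}$ changes these expectations by at most $C\sqrt\gamma$. Theorem 1 applies to $\Sigma^*$ because its proof uses only regularity, $M\succeq0$ and $\operatorname{rank}M\le k+1$.

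We now compare the two product laws. Put $d_t=\bar U_t-\bar U_t^*$. By (9) and (ii),
$$|\bar s_{t+1}-\bar s_{t+1}^*|+\|d_{t+1}\|\le C\gamma\|d_t\|,\qquad \|d_{t+1}-\gamma_tS^2d_t\|\le C\gamma^2\|d_t\|. \tag{12}$$
The coordinates fall into three groups.

1) By Lemma 3 and (iii), the coefficients of $d_t$ of order less than $2(k-t)$ vanish. Thus $a_0,b_0,\dots,b_{k-1},a_k$ have the same distribution under both product laws. If $n\le k$, there are no other coordinates.

2) By (12) and Lemma 3, $d_k(0)=\gamma_0\cdots\gamma_{k-1}D+O(\gamma^{k+1}D)$. Since $\gamma_t\le\gamma$, the two means of $b_k$ differ by at most $(1+C\gamma)h$ standard deviations.

3) By (12), the coordinates with $t>k$ have total Kullback–Leibler divergence at most
$$C\sum_{t>k}(n+p\gamma^2)(C\gamma)^{2t}D^2\le Cp\gamma^{2k+3}D^2\le C\gamma h^2.$$

Hence $\bar P_\Sigma$ is within total variation distance $C\sqrt\gamma\,h$ of a law which differs from $\bar P_{\Sigma^*}$ only by the normal shift in 2). The Neyman–Pearson lemma gives
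$$E_\Sigma\tilde\varphi\le\Phi\big((1+C\gamma)h+\Phi^{-1}(\alpha+C\sqrt\gamma)\big)+C\sqrt\gamma\,(1+h)\le\Phi(h-z_\alpha)+C\sqrt\gamma\,(1+h).$$
This proves (11) if $h\le|z_\alpha|+\sqrt{\log(1/\gamma)}$. Otherwise $\Phi(h-z_\alpha)\ge1-\sqrt\gamma$, and (11) is immediate. Q.E.D.

### 4.2 AN OPTIMAL TEST

The test runs equation (7) backward, using only $k+1$ steps of the reduction. Put $\hat U_k=(b_k-1)/\gamma_k$. For $t=k-1,\dots,0$, define $\hat U_t$ by
$$1+\gamma_t\hat U_t=b_t\,\Gamma(a_{t+1},\hat U_{t+1}), \tag{13}$$
keeping the coefficients of order at most $2(k-t)$. Write $\hat U_0=\sum_{j\le2k}\hat u_jz^j$. With $q(x)=\sum q_ix^i$, put
$$\hat D=\min_{q\in\mathcal P}\sum_{i,j=0}^kq_iq_j\hat u_{i+j}.$$
The test rejects when $\hat D>z_\alpha\varepsilon$.

For one treatment, $\hat D=\min_{0\le x\le1}(\hat u_2-2x\hat u_1+x^2\hat u_0)$, where
$$\hat u_0=\frac{b_0-1}\gamma,\qquad \hat u_1=\frac{b_0(1-a_1)}\gamma,\qquad \hat u_2=\frac{b_0}\gamma\Big\{(1-a_1)^2+\frac{a_1(b_1-1)}{\gamma_1}\Big\}.$$

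**THEOREM 3**
Let $p\to\infty$, $n=o(p)$ and $\varepsilon=O(1)$. Along every sequence of regular matrices with $R(\Sigma)=o(\sqrt p)$, the variable $(\hat D-D)/\varepsilon$ converges in law to $N(0,1)$. In particular, the test rejects with probability $\Phi(D/\varepsilon-z_\alpha)+o(1)$, uniformly on $\mathcal M$. □

**PROOF OF THEOREM 3**
The sizes of $\Sigma_0,\dots,\Sigma_k$ are $o(\sqrt p)$. By Lemma 2 and (7), $\|V_t\|=o_P(p^{-1/2})$ and $b_t\to1$ in probability for $t\le k$. By Lemma 2 and (10), $(s_t,U_t)\to(1,0)$ in probability for $1\le t\le k$.

Put $\nu=\sqrt{p/2}\,(\chi_k-1)$, which converges in law to $N(0,1)$, and put $\varepsilon_t=\gamma^t\varepsilon$. We show by downward induction that, in the coefficients of order at most $2(k-t)$,
$$\hat U_t-U_t=\varepsilon_t\{\nu z^{2(k-t)}+o_P(1)\}. \tag{14}$$
For $t=k$, this follows from the constant term of (7), since $n\to\infty$ and $\gamma_k/\gamma\to1$.

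For $t<k$, subtracting (7) from (13) gives
$$\gamma_t(\hat U_t-U_t)=\chi_t-1+V_t+b_t\{\Gamma(a_{t+1},\hat U_{t+1})-\Gamma(s_{t+1},U_{t+1})\}.$$
We have $\varepsilon_{t+1}\ge\varepsilon_k=\sqrt{2/(n\gamma)}\gg n^{-1/2}$. Hence $\chi_t-1$, $V_t$ and $a_{t+1}-s_{t+1}$ are all $o_P(\varepsilon_{t+1})$. Also $\varepsilon_{t+1}\le\gamma\varepsilon\to0$, so both arguments of $\Gamma$ tend to $(1,0)$.

The coefficients of $\Gamma(s,U)$ up to order $j+2$ are polynomials in $s,u_0,\dots,u_j$. Its linearization at $(1,0)$ is $1-z(s-1)+z^2U$. The right side is therefore $z^2(\hat U_{t+1}-U_{t+1})+o_P(\varepsilon_{t+1})$ in the relevant coefficients. Dividing by $\gamma_t$ proves (14).

Every $q\in\mathcal P$ has bounded coefficients and $q_k=1$. Thus (14) at $t=0$ gives
$$\sum_{i,j}q_iq_j\hat u_{i+j}=|q(M)c|^2+\varepsilon\nu+o_P(\varepsilon),$$
uniformly in $q$. Taking the minimum proves the first assertion. The second follows because the first holds along every sequence in $\mathcal M$. Q.E.D.

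Multiplying the test by a factor $1-o(1)$ gives it level $\alpha$. If $\varepsilon\to\infty$, the constant test $\varphi=\alpha$ already attains (11) asymptotically. Thus the bound is asymptotically attained throughout the range $n=o(p)$.

### 4.3 UNKNOWN VARIANCES

Theorem 2 of Kuroki and Cai (2005) leaves the diagonal matrix unspecified. Accordingly, let $Z_i$ have an unknown variance $\omega_i$, and define $\Sigma$, $B$ and $D$ after scaling these variances to one. The entry $B_{ii}$ is the squared multiple correlation of $Z_i$ with $X$.

**THEOREM 4**
Let $p\to\infty$, $n=o(p)$ and $\varepsilon=O(1)$. There is a conditional covariance test, not depending on the $\omega_i$, which rejects with probability $\Phi(D/\varepsilon-z_\alpha)+o(1)$ along every sequence in $\mathcal M$ with $\max_iB_{ii}=o(\sqrt\varepsilon)$. □

**PROOF OF THEOREM 4**
Multiplying any $n$-row factor of $T$ by a Haar rotation produces independent normal rows. Set aside $n'=\lceil p^{2/3}\rceil$ of them. Since $\varepsilon=O(1)$, we have $n'=o(n)$, so removing these rows changes $\varepsilon$ by a factor $1+o(1)$.

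Let $\omega_ix_i$ be the mean square of the $i$th candidate in the rows set aside. Divide its column in the other rows by $\sqrt{\omega_ix_i}$, and apply the test of Section 4.2 to those rows. Given the $x_i$, they have covariance matrix $\tilde\Sigma$ with
$$\tilde c=\Lambda c,\qquad \tilde M=I-\Lambda^2+\Lambda M\Lambda,\qquad \Lambda=\operatorname{diag}(x_i^{-1/2}).$$

We have $x_i\sim(1-B_{ii})\chi^2_{n'}/n'$ and $\varepsilon\gg p^{-1/2}$. A union bound gives
$$\max_i|x_i-1|=O_P\Big(\max_iB_{ii}+\sqrt{(\log p)/n'}\Big)=o_P(\sqrt\varepsilon).$$
Hence $\tilde\Sigma$ is regular with probability tending to one. By Definition 1, its degree of violation satisfies $\sqrt{\tilde D}=\sqrt D+o_P(\sqrt\varepsilon)$.

Furthermore, $\sum(x_i-1)$ has mean $-\operatorname{tr}B$ and variance at most $2p/n'$, and $E\sum(x_i-1)^2\le k+2p/n'$. Using $1-1/x=(x-1)-(x-1)^2/x$ and $\operatorname{rank}M\le k+1$, we obtain $R(\tilde\Sigma)=O_P(p^{1/3})$. Theorem 3 now applies conditionally on the $x_i$. The conclusion follows because $x\mapsto\Phi(x^2-z_\alpha)$ is uniformly continuous. Q.E.D.

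The condition of Theorem 4 holds whenever $\max_iB_{ii}\le p^{-1/4}$. Under a Haar rotation, $EB_{ii}^2\le3k^2/p^2$, so this inequality holds with probability tending to one. The proof of Theorem 2 uses only the averaged level. Its asymptotic conclusion therefore persists when both hypotheses are restricted by this inequality.

### 4.4 COMPARISON WITH THE JOINT SAMPLE

The following proposition uses a multivariate version of the moment method of Dicker (2014). It shows that the larger exponent comes from discarding the sample covariances with $X$.

**PROPOSITION 1**
Fix $d>0$, and let $n/\sqrt p\to\infty$. There is a test based on $n$ observations of $(Z,X,Y)$ from (1) whose error probabilities tend to zero uniformly over $\delta=0$ and over $D\ge d$. □

**PROOF OF PROPOSITION 1**
After centering, at the cost of one degree of freedom, assume that the means are zero. Put $L=(X',Y)'$ and
$$G=\frac1{n(n-1)}\sum_{i\ne j}(Z_i'Z_j)L_iL_j',$$
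where $i$ and $j$ now index observations. Let $\hat\mu$ be the smallest eigenvalue of $G$ relative to the sample covariance matrix of $L$. By invariance, we may assume that $\operatorname{var}(L)=I$. Then $M=\Sigma_{zl}\Sigma_{lz}$ and $EG=\Sigma_{lz}\Sigma_{zl}$.

Each entry of $G$ is a U-statistic whose kernel has variance $O(p)$ and whose linear projection has variance $O(1)$. Hence $\hat\mu=\mu+O_P(\sqrt p/n+n^{-1/2})$ uniformly, where $\mu$ is the $(k+1)$th largest eigenvalue of $M$.

On $\mathcal M_0$, we have $\mu=0$. In general, let $v$ be the $(k+1)$th unit eigenvector, and take the $k$ largest eigenvalues as the roots of $q$. Since $cc'\preceq M$, we obtain $D\le(v'c)^2\le\mu$. It suffices to reject when $\hat\mu>d/2$. Q.E.D.

## 5 APPLICATION

Let $v_1,v_2\in\mathbb R^p$ be orthonormal, and let $e_1,e_2$ be independent standard normal variables. Consider
$$X=(v_1'Z+e_1)/\sqrt2,\qquad Y=v_2'Z+2e_1+e_2. \tag{15}$$
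The candidates explain half of the variance of $X$. They are invalid, and their direct effects explain one sixth of the variance of $Y$. Here $s=4$, $B=v_1v_1'/2$ and $c=(v_2-v_1)/2$. For distinct $i,j,l$,
$$\sigma_{z_iz_j\cdot x}\,\sigma_{z_ly\cdot x}-\sigma_{z_iz_l\cdot x}\,\sigma_{z_jy\cdot x}=-\tfrac12v_{1i}(v_{1j}v_{2l}-v_{1l}v_{2j}).$$
For almost every pair $(v_1,v_2)$, all of these tetrad differences are nonzero. The population criterion therefore rejects (15).

Put $v=(v_2-v_1)/\sqrt2$. The matrix $\Sigma^*$ of Lemma 3 is generated by
$$X=v'Z/2+e_x,\qquad Y=\tau X+e_y, \tag{16}$$
where $\operatorname{var}(e_x)=3/4$, $\operatorname{cov}(e_x,e_y)=-2\sqrt2$, $\operatorname{var}(e_y)=12$ and $\tau$ is arbitrary. These IVs are valid and explain one quarter of the variance of $X$. Thus the lower bound does not rely on jointly weak IVs.

Equation (4) gives $D=1/32$ for (15). Let $(v_1,v_2)$ be uniformly distributed. If $n=o(p^{3/4})$, no conditional covariance test of level $\alpha$ rejects (15) with probability above $\alpha+o(1)$. At level $0.05$, power $0.8$ is asymptotically attained at
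$$n=\{32\sqrt2\,(z_{0.05}+z_{0.2})\}^{1/2}\,p^{3/4}\approx10.6\,p^{3/4},$$
and at no smaller constant multiple of $p^{3/4}$. With the joint sample, any $n\gg\sqrt p$ gives power tending to one.

## 6 CONCLUSION

For Gaussian linear models with independent candidates, fixed $k$ and $n=o(p)$, we have obtained the asymptotic envelope of the average power of conditional covariance tests, together with a test attaining it. The critical sample size for a fixed degree of violation is $p^{1-1/(2k+2)}$.

The envelope also gives the cost of each treatment. Let $c_0\to0$ in (4), with distinct $\rho_j$ and nonzero $c_1,\dots,c_k$ held fixed. Then
$$\frac D\varepsilon\sim\frac{nc_0^2}{\sqrt{2p}}\prod_{j=1}^k\frac{n\rho_j^2}{p}.$$
Each treatment that is conditioned on multiplies the signal-to-noise ratio by a factor $n\rho_j^2/p$.

Two questions remain. First, when $n/p$ does not tend to zero, Theorem 1 no longer gives a vanishing error, and we have not determined the envelope. Second, Kuroki and Cai (2005) also treat dichotomous variables. Our lower bound uses rotation invariance, so that case requires a different argument.
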